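# A SHARP LIMIT TO THE DIFFERENTIAL INEQUALITY TEST FOR A NORMAL MEAN UNDER VARIABLE QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

## I. MOTIVATION

Brown (1988) proposed a differential inequality as a guide to admissibility under a loss $(d-\theta)'B(\theta)(d-\theta)$. This paper determines how fast $B$ may vary before that guide fails. The setting is a normal mean in dimension $k\ge2$. The eigenvalues of $B$ are bounded away from $0$ and $\infty$, and the priors are smooth and of power type, as defined in Section 4.

Suppose that the oscillation of $B$ on unit balls and its derivatives of orders $1,\dots,j$ are $O(\eta(|\theta|))$, where $\eta$ is a smooth rate of power type. We show that the inequality correctly decides admissibility of the generalized Bayes estimator, for all such losses and priors, if and only if
$$\int^\infty \eta(r)^2(\log r)^{-j/2}\,dr<\infty .$$
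The examples that prove necessity also show that in every dimension there is a real analytic quadratic loss, arbitrarily close to squared error, under which the Bayes estimator for the uniform prior is admissible.

### 1. TWO ADMISSIBILITY PROBLEMS.

Let $X\sim N_k(\theta,I)$, and let the loss be $(d-\theta)'B(\theta)(d-\theta)$. By convexity only non-randomized estimators need be considered. Write $\varphi$ for the standard normal density and
$$PW(x)=\int W(\theta)\varphi(x-\theta)\,d\theta .$$
The divergence of a matrix is taken row by row. The generalized Bayes estimator for a prior density $g$ is
$$\delta_g(x)=x+\gamma(x),\qquad \gamma=M^{-1}\operatorname{div}M,\qquad M=P(gB). \tag{1.1}$$

For a vector field $\lambda$ with Jacobian $\nabla\lambda$ put $S\lambda=\nabla\lambda+\lambda\gamma'$. The identity of Stein (1981) gives the difference in risks as
$$\mathcal R(\theta,\delta_g+\lambda)-\mathcal R(\theta,\delta_g)=2\mathcal D\lambda(\theta)+E_\theta\,\lambda(X)'B(\theta)\lambda(X), \tag{1.2}$$
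where
$$\mathcal D\lambda(\theta)=E_\theta\operatorname{tr}[B(\theta)S\lambda(X)].$$

Brown (1988, Section 8) associates with this problem the operator $R_0\gamma=2\operatorname{tr}(B\nabla\gamma)+\gamma'B\gamma$, in which everything is evaluated at a single point. The counterpart of (1.1) is the function $(gB)^{-1}\operatorname{div}(gB)$. For the priors and losses considered here, with $B$ continuously differentiable, his Corollary 2 and Example 1 show that this function is admissible relative to $R_0$ exactly when
$$\int_1^\infty\frac{dr}{r^{k-1}G(r)}=\infty,\qquad G(r)=g(re_1). \tag{1.3}$$
Here $e_1,\dots,e_k$ are the coordinate vectors. The matrix $B$ does not appear in (1.3). Our question is when this same test decides the statistical admissibility of $\delta_g$.

### 2. WHAT IS KNOWN ABOUT THE TEST.

For $B=I$ the test is correct, by Brown (1971). The same theorem covers scalar matrices $B(\theta)$, and hence $k=1$, because a scalar weight can be absorbed in the prior. For $B=I$ and less regular priors see Srinivasan (1981) and Roshka (2026). Hartigan (2010) studies the differential criterion in an asymptotic theory of risk.

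For general problems the passage to the differential inequality was offered as a heuristic. (See Brown (1979a, 1988).) The counterexample cited in the latter paper, from Brown (1979b), has $B=I$ and unbounded $\gamma$. In the examples below $\gamma$ is bounded and tends to zero at infinity.

Berger (1980) and Brown (1980) showed that parameter-dependent diagonal weights with unbounded ratios can move the critical dimension of the Stein effect. The differential inequality accounts for that phenomenon; see Examples 2 and 3 of Brown (1988). Brown (1975) studied improvement of the best invariant estimator simultaneously under a family of weights. The effect found here occurs arbitrarily near $B=I$, and the differential inequality does not detect it.

### 3. PLAN OF THE PAPER.

Part II states the criterion and the two theorems from which it follows, and gives examples. Part III contains two applications, the first being the exact rate of variation of $B$ at which the Stein effect can disappear. Part IV proves the theorems. Apart from Stein's identity, the proofs use no result from the papers cited above.

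## II. MAIN RESULTS AND EXAMPLES

### 4. DESCRIPTION OF THE PROBLEM.

Throughout, $k\ge2$ and
$$\langle\theta\rangle=(1+|\theta|^2)^{1/2},\qquad \ell(r)=(1+\log r)^{1/2}\quad(r\ge1).$$

A measurable symmetric matrix function $B$ is *elliptic* if $\Lambda^{-1}I\le B\le\Lambda I$ for some constant $\Lambda$. For an integer $j\ge0$ its variation is measured by
$$\omega_j(\theta)=\sup_{|z|\le1}\|B(\theta+z)-B(\theta)\|+\sum_{1\le|\alpha|\le j}\|\partial^\alpha B(\theta)\|.$$
When $j\ge1$, any hypothesis on $\omega_j$ includes the assumption $B\in C^j(\mathbb R^k)$.

A prior density $g$ is *regular* if it is positive and infinitely differentiable, with $|\partial^\alpha g|\le C_\alpha\, g\,\langle\theta\rangle^{-|\alpha|}$ for every $\alpha$. Every product of real powers of $\langle\theta\rangle$ and $\ell(\langle\theta\rangle)$ is regular. Put
$$L=\sup_\theta\,(1+|\theta|)\,|\nabla\log g(\theta)|.$$
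Then $g(\theta)\le g(0)(1+|\theta|)^L$. Integration along great circles shows that $g(\theta)/G(|\theta|)$ lies between positive constants depending only on $L$. Since $\log g$ is Lipschitz, the eigenvalues of $M/g$ lie between positive constants and $\gamma$ is bounded, with bounds depending only on $k,\Lambda,L$. In particular $\delta_g$ has bounded risk.

A *gauge* is a positive infinitely differentiable function $\eta$ on $[1,\infty)$ such that, for some exponent $0<\sigma<1/2$,
$$C^{-1}r^{\sigma-1}\le\eta(r)\le Cr^{-\sigma},\qquad |\eta^{(i)}(r)|\le C_i\,\eta(r)\,r^{-i}\quad(i\ge1). \tag{4.1}$$
The product of a gauge and a power of $\ell$ is again a gauge.

Finally, for $u\ge0$ define
$$J(g,u)=\int_1^\infty\exp\Big(\int_1^ru(s)\,ds\Big)\frac{dr}{r^{k-1}G(r)} .$$
The test (1.3) reads $J(g,0)=\infty$.

### 5. MAIN RESULTS.

**Theorem 1.** *Let $\eta$ be a gauge and let $j\ge0$. The following are equivalent.*

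(a) *For every elliptic $B$ with $\omega_j(\theta)=O(\eta(|\theta|))$ as $|\theta|\to\infty$, and every regular $g$, the estimator $\delta_g$ is admissible if and only if (1.3) holds.*

(b) $\displaystyle\int_1^\infty\eta^2\ell^{-j}\,dr<\infty$.

*If (b) fails, there is a regular $g$ violating (1.3) with the following property. For every $\varepsilon>0$, the estimator $\delta_g$ is admissible under some infinitely differentiable elliptic $B$ satisfying $\|\partial^\alpha(B-I)\|\le\varepsilon\eta(\langle\theta\rangle)$ for $|\alpha|\le j$.*

The next theorem bounds the amount by which the test can err.

**Theorem 2.** *Let $B$ be elliptic and let $g$ be regular.*

(i) *If $J(g,0)=\infty$, then $\delta_g$ is admissible.*

(ii) *There is a constant $K_1=K_1(k,j,\Lambda,L,\sigma)$ with the following property. Let $\eta$ be a gauge with exponent $\sigma$ such that $\omega_j(\theta)\le\eta(|\theta|)$ for all large $|\theta|$. If*
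$$J(g,K_1\eta^2\ell^{-j})<\infty,$$
*then some estimator has smaller risk than $\delta_g$ at every $\theta$.*

An error of this size occurs for explicit losses. Put $E_{ii}=e_ie_i'$, and $E_{il}=e_ie_l'+e_le_i'$ for $i<l$. List these matrices in any order as $E_\nu$, $1\le\nu\le k(k+1)/2$. Let $\beta\le\eta$ be gauges, and let $n=A\ell$ or $n=A\ell^2$ with $A>0$. Evaluating $\eta,\beta,n$ at $\langle\theta\rangle$, define
$$B_*(\theta)=I+\eta\,(\sin\theta_1+\sin\theta_2)E_{12}+\beta\sum_\nu\cos(\nu n\theta_1)\,E_\nu . \tag{5.1}$$

**Theorem 3.** *Let $B$ be elliptic and equal to $B_*$ outside a bounded set. Let $g$ be regular, and suppose that*
$$n(r)^2\ge2(k+L+1)\log r\quad\text{for all large } r. \tag{5.2}$$
*Put $c_k=1/(24\sqrt k)$. If $J(g,c_k\eta\beta)=\infty$, then $\delta_g$ is admissible.*

Condition (5.2) is automatic when $n=\ell^2$. If instead $n=A\ell$ and $\beta=\eta\ell^{-j}$, each differentiation of the last term in (5.1) costs at most a factor $C\ell$. Hence
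$$\|\partial^\alpha(B_*-I)\|\le C\eta\quad(|\alpha|\le j),\qquad \eta\beta=\eta^2\ell^{-j}. \tag{5.3}$$
Thus Theorems 2(ii) and 3 involve the same integral, except for the constant in the exponent. We do not determine the best value of that constant.

### 6. DISCUSSION.

This section is an informal guide to the proofs.

An improvement of Stein type has the form $\lambda=M^{-1}u$, where $u$ is a radial field pointing inward. For the uniform prior it gains an amount of order $|\lambda|/r$ at radius $r$. The differential inequality treats $B(\theta)$ in (1.2) as though it were its local average. The two differ by $O(\eta)$, while $S\lambda$ is of order $\eta|\lambda|$. The neglected term therefore has order $\eta^2|\lambda|$, and it competes with the gain when $\eta$ is near $r^{-1/2}$.

This term comes from the off-diagonal entries. For diagonal $B$ only the diagonal of $S\lambda$ matters, and it consists of the quantities $\partial_iu_i/M_{ii}$.

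Frequencies of the neglected term up to a small multiple of $\sqrt{\log r}$ can be removed by Gaussian deconvolution, at the cost of a small power of $r$. If $B$ has $j$ derivatives, what remains has order $\eta^2\ell^{-j}|\lambda|$. This explains the logarithm in Theorem 1.

The two oscillations in (5.1) have different roles. The fast one allows a scalar prior, modulated at the same frequencies, to imitate a matrix valued prior. The slow one prevents $\gamma$ from being a gradient. As a result a matrix valued prior can be tapered off with almost no change in its Bayes rule.

Two borrowed ideas enter this construction. Producing a prescribed mean from a product of fast oscillations is familiar from homogenization and convex integration. Solving an underdetermined linear differential equation by a differential operator is an idea of Gromov (1986, Section 2.3.8); compare also the gluing of symmetric tensor fields in Corvino and Schoen (2006).

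### 7. EXAMPLES.

In both examples $r=\langle\theta\rangle$ and $n=1+\log r$.

**Example 1.** Let $k=3$, $\rho\ge10^4$, and
$$B(\theta)=I+\frac{7}{\sqrt{\rho+r}}\Big[(\sin\theta_1+\sin\theta_2)E_{12}+\sum_{\nu=1}^6\cos\big(\nu\theta_1(1+\log r)\big)E_\nu\Big].$$
This matrix is real analytic, and $\|B-I\|\le56/\sqrt{\rho+r}$. Every derivative of $B-I$ tends to zero at infinity, and tends to zero uniformly as $\rho\to\infty$.

Take $g\equiv1$. Then (1.3) fails, so the differential inequality predicts inadmissibility. But $49c_3>1$, and Theorem 3 shows that $\delta_1$ is admissible. If $7$ is replaced by a sufficiently small positive number, Theorem 2 shows that $\delta_1$ is inadmissible.

**Example 2.** For any $k\ge2$ let $g=r^{2-k}(1+\log r)^2$, which violates (1.3). In (5.1) take
$$\eta=\beta=\big[c_k(\rho+r)(1+\log r)\big]^{-1/2},$$
with $\rho$ so large that $B_*$ is elliptic. Then $c_k\int_1^r\eta\beta=\log\log r+O(1)$, so $\delta_g$ is admissible. Thus, for a prior near the boundary of the test, a perturbation that is $o(r^{-1/2})$ can already reverse the answer.

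## III. STATISTICAL APPLICATIONS

### 8. THE STEIN EFFECT.

**Corollary 1.** *Let $k\ge3$ and $j\ge0$, and let $\delta_1$ be the Bayes estimator for the uniform prior.*

(i) *If $B$ is elliptic and $\omega_j(\theta)=o\big(|\theta|^{-1/2}(\log|\theta|)^{j/4}\big)$, then $\delta_1$ is inadmissible.*

(ii) *There is a constant $C=C(k,j)$ such that, for every $\varepsilon>0$, the estimator $\delta_1$ is admissible under some real analytic elliptic $B$ satisfying*
$$\|\partial^\alpha(B-I)(\theta)\|\le\min\big\{\varepsilon,\ C\langle\theta\rangle^{-1/2}(1+\log\langle\theta\rangle)^{j/4}\big\},\qquad|\alpha|\le j.$$

PROOF. For (i), apply Theorem 2 with $\sigma=1/4$ and $\eta=ar^{-1/2}\ell^{j/2}$, where $a>0$ is so small that $K_1a^2<k-2$.

For (ii), take
$$\eta=a(\rho+r)^{-1/2}\ell^{j/2},\qquad\beta=\eta\ell^{-j},\qquad n=\sqrt{2k+2}\;\ell,\qquad c_ka^2=k-2 .$$
Then $J(1,c_k\eta\beta)=\infty$. The constant in (5.3) does not depend on $\rho$, and $\sup\eta\to0$ as $\rho\to\infty$. Apply Theorem 3 with $B=B_*$ and $\rho$ large. $\square$

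In (ii) we have $\operatorname{div}M=\operatorname{div}P(B-I)$, so $\sup_x|\delta_1(x)-x|=O(\varepsilon)$. The admissible estimator is therefore uniformly close to the usual one.

The estimator $X$ itself remains inadmissible for small $\varepsilon$. Indeed, Stein's identity shows that $X-aX/(1+|X|^2)$ improves on it for small $a>0$ whenever $B$ is elliptic and $\inf(\operatorname{tr}B-2\|B\|)>0$. (Compare Brown (1975).)

### 9. ONE LOSS FOR ALL REGULAR PRIORS.

Under squared error the prior $\langle\theta\rangle^a$ gives an admissible estimator only when $a\le2-k$. A single small perturbation of the loss removes this restriction.

**Corollary 2.** *For every $k\ge2$ and $\varepsilon>0$ there is a real analytic elliptic $B$ under which $\delta_g$ is admissible for every regular $g$. It satisfies $\sup\|B-I\|\le\varepsilon$, and $B-I$ tends to zero at infinity together with all its derivatives.*

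PROOF. In (5.1) take $\eta=\beta=(\rho+r)^{-1/2}\ell$ and $n=\ell^2$, with $\rho$ large. Then $\exp(c_k\int_1^r\eta\beta)$ grows faster than every power of $r$, so Theorem 3 applies to every regular $g$. $\square$

## IV. PROOFS

### 10. AN INEQUALITY FOR IMPROVEMENTS.

Fix $B$ and $g$. For a matrix function $W$ define
$$\mathcal LW(x)=\int W(\theta)(\theta-\delta_g(x))\varphi(x-\theta)\,d\theta=\operatorname{div}PW-(PW)\gamma .$$
Then $\mathcal L(gB)=0$. More generally, $\mathcal L(pB)$ measures the failure of $\delta_g$ to be Bayes for the prior $p$. The following lemma is a form of the method of Blyth (1951), with estimates modelled on those of Brown and Hwang (1982).

**Lemma 1.** *Let $f>0$ have Lipschitz logarithm. Suppose $f(x)\le F(|x|)$ for $|x|\ge1$, where $F$ is continuous and $\int_1^\infty dr/(r^{k-1}F(r))=\infty$. Let $p$ be measurable with $f/2\le p\le2f$. If the risk of $\delta_g+\lambda$ nowhere exceeds that of $\delta_g$, then*
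$$\int|\lambda|^2f\le C\int\frac{|\mathcal L(pB)|^2}{f}. \tag{10.1}$$
*The constant depends only on $k$, $\Lambda$, $\sup|\gamma|$ and the Lipschitz constant of $\log f$.*

PROOF. Both risks are bounded, so $E_\theta|\lambda|^2$ is bounded. Let $0\le h\le1$ be Lipschitz with compact support. Put
$$m=Pp,\qquad \bar h=\big(P(ph^2)/m\big)^{1/2},\qquad Q=\int|\lambda|^2m\bar h^2<\infty .$$
The function $m$ is comparable to $f$. Integrating the difference in risks against $ph^2$ gives
$$\Lambda^{-1}Q\le2\int\lambda\cdot\mathcal L(ph^2B). \tag{10.2}$$

Write $h(\theta)^2=\bar h(x)^2+(h(\theta)-\bar h(x))(h(\theta)+\bar h(x))$. The Cauchy–Schwarz inequality yields
$$|\mathcal L(ph^2B)|\le\bar h^2|\mathcal L(pB)|+2\Lambda\bar h\,(mD)^{1/2},$$
where
$$D(x)=\int|\theta-\delta_g(x)|^2\,(h(\theta)-\bar h(x))^2\,p(\theta)\varphi(x-\theta)\,d\theta .$$
A second application of Cauchy–Schwarz, in (10.2), gives
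$$Q\le C\int|\mathcal L(pB)|^2/f+C\int D .$$

By the triangle inequality in $L^2$ of the posterior distribution,
$$(\bar h(x)-h(x))^2\le m(x)^{-1}\int(h(\theta)-h(x))^2p(\theta)\varphi(x-\theta)\,d\theta .$$
Consequently
$$D(x)\le Cf(x)\int(h(x+z)-h(x))^2e^{C|z|}\varphi(z)\,dz .$$
Express the increment of $h$ as an integral along the segment from $x$ to $x+z$. Since $\log f$ is Lipschitz, this gives $\int D\le C\int|\nabla h|^2f$.

Now take
$$h(x)=\Big(1-\varepsilon\int_1^{\max(1,|x|)}\frac{ds}{s^{k-1}F(s)}\Big)^+ .$$
This function has compact support, $\int|\nabla h|^2f=O(\varepsilon)$, and $h\uparrow1$ as $\varepsilon\downarrow0$. Monotone convergence proves (10.1). $\square$

### 11. A DECONVOLUTION LEMMA.

The next lemma combines the classical Jackson estimate with an explicit inversion of $P$.

**Lemma 2.** *Let $F$ be measurable, and of class $C^j$ if $j\ge1$. Suppose that $\int F=0$ and $|\partial^\alpha F(z)|\le e^{-|z|^2/4}$ for $|\alpha|\le j$. For every $N\ge1$ there is a $C^1$ vector field $U$ with*
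$$|U|+\|\nabla U\|\le Ke^{2N^2}e^{-|z|^2/20},\qquad|F-P\operatorname{div}U|\le KN^{-j}e^{-|z|^2/20},$$
*where $K=K(k,j)$.*

PROOF. Let $\chi_0$ be smooth, real and even, supported in the unit ball, and equal to $1$ near the origin. Then $\varrho(z)=(2\pi)^{-k}\int\chi_0(\xi)e^{i\xi\cdot z}d\xi$ is a Schwartz function with integral one, and its moments of positive order vanish. Define
$$\zeta(z)=2^{k/2}(2\pi)^{-k}\int\chi_0(\xi/N)\exp\big(|\xi|^2+2i\xi\cdot z-|z|^2/2\big)\,d\xi .$$
A Gaussian integration and a direct bound give
$$P\zeta(z)=N^k\varrho(Nz)e^{-|z|^2/4},\qquad|\zeta|+|\nabla\zeta|\le Ke^{2N^2}e^{-|z|^2/3}.$$

Put
$$U(z)=-\int F(y)\,y\int_0^1\zeta(z-sy)\,ds\,dy . \tag{11.1}$$
The first asserted bound follows from $|z|^2\le2|y|^2+2|z-sy|^2$. Since $\int F=0$, we have $\operatorname{div}U=\zeta*F$. Hence
$$P\operatorname{div}U(z)-F(z)=\int N^k\varrho(Ny)\big[e^{-|y|^2/4}F(z-y)-F(z)\big]\,dy .$$
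The function $y\mapsto e^{-|y|^2/4}F(z-y)$ and its derivatives of order at most $j$ are bounded by $Ke^{-|z|^2/20}$, uniformly in $y$. For $j=0$ this proves the second bound. For $j\ge1$, expand about $y=0$ and use the vanishing moments. $\square$

### 12. PROOF OF THEOREM 2.

Part (i) follows from Lemma 1 with $p=f=g$.

For part (ii), write $r=|x|$ and $\hat x=x/r$. In this section $K$ and $c$ denote positive constants depending only on $k,j,\Lambda,L,\sigma$, while $C$ may depend on all the data. The constant $K_1\ge1$ is chosen at the end, and neither $K$ nor $c$ depends on it. A radius $\rho$ is then taken sufficiently large, depending on all the data.

*Local estimates.* For $r\ge\rho$ and all $z$, with $\eta=\eta(r)$,
$$\|B(x+z)-PB(x)\|+\sum_{1\le|\alpha|\le j}\|\partial^\alpha B(x+z)\|\le K\eta\,(1+|z|)^2. \tag{12.1}$$
To see this, first put $B(x)$ in place of $PB(x)$. If $|z|\le r^{1/2}$, the gauge is at most $2\eta$ along the segment from $x$ to $x+z$, and we add the oscillations over unit steps. If $|z|>r^{1/2}$, the left side is bounded while $\eta|z|^2\ge r\eta\to\infty$. Averaging over $z$ then gives $\|B(x)-PB(x)\|\le K\eta$, and (12.1) follows.

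Regularity gives $|g(x+z)/g(x)-1|\le Ke^{K|z|}/r$. Use this in the definition of $M$ and in
$$\partial_iM(x)=\int g(x+z)B(x+z)z_i\varphi(z)\,dz .$$
Since $\int z_i\varphi=0$, we obtain for $r\ge\rho$
$$\|M-g\,PB\|\le Kg/r,\qquad\|\partial_iM\|\le K\eta g,\qquad|\gamma(x+z)|\le K\eta\,(1+|z|)^2. \tag{12.2}$$
The third bound follows from the second when $z=0$. It extends to all $z$ in the same way as (12.1).

*A first improvement.* Let $t=1+2\Lambda^2\Gamma$, where $\Gamma=\Gamma(k,\Lambda,L)$ bounds $|\gamma|$. Let $w(r)$ be the integrand of $J(g,K_1\eta^2\ell^{-j})$. It is integrable and its logarithmic derivative tends to zero, so $w\to0$. Thus
$$u=K_1\eta^2\ell^{-j}+w$$
satisfies $u\le1$ and $|u'/u|\le1$ on $[\rho,\infty)$.

On $[0,2\rho]$ put $b=t$ and $\psi=e^{tr}$. Extend both functions continuously to $r>2\rho$ by
$$b=\max(te^{2\rho-r},u),\qquad(r^{k-1}G\psi)'=b\,r^{k-1}G\psi .$$
Set $q=b\psi$. The logarithms of $\psi$ and $q$ are Lipschitz with constant at most $t+2$. Since $w$ and $e^{2\rho-r}$ are integrable, $\psi\le Cw$ for $r>2\rho$. Hence, everywhere,
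$$\psi\le Cb\le Ct,\qquad\psi^2\le Cq. \tag{12.3}$$

Let $\chi(r)$ equal $1$ on $[0,\rho]$ and $0$ on $[2\rho,\infty)$, and be linear in between. Define
$$\lambda_0=-\psi V\hat x,\qquad V=\chi I+(1-\chi)\,G\,M^{-1}.$$
This field is bounded. Its weak gradient is $O(1/r)$ at the origin and bounded elsewhere. Since $k\ge2$, identity (1.2) applies. We estimate $s(\theta,x)=\operatorname{tr}[B(\theta)S\lambda_0(x)]$ in three regions.

If $r<\rho$, then, with $B=B(\theta)$,
$$s=-t\psi\,\hat x'B\hat x-\frac{\psi}{r}(\operatorname{tr}B-\hat x'B\hat x)-\psi\,\hat x'B\gamma\le-\frac{q}{2\Lambda}.$$

If $\rho<r<2\rho$, then (12.2) gives
$$\|S\lambda_0+qV\hat x\hat x'\|\le K\eta\psi,\qquad \hat x'\,PB(x)\,V\hat x\ge\frac{\chi}{\Lambda}+(1-\chi)\frac Gg-\frac Kr\ge c .$$
By (12.1), therefore,
$$s\le-q\,\big[c-K\eta\,(1+|\theta-x|)^2\big].$$

If $r>2\rho$, then $\|S\lambda_0\|\le K\psi(b+\eta)$. Because $M\gamma=\operatorname{div}M$,
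$$\operatorname{tr}(M\,S\lambda_0)=\operatorname{div}(M\lambda_0)=-Gq .$$
Also $b\ge\eta^2\ell^{-j}$, and $\eta/r=o(\eta^2\ell^{-j})$ by (4.1). So the first bound in (12.2) gives $\operatorname{tr}[PB(x)\,S\lambda_0(x)]\le-cq$.

Integrate these three estimates against $\varphi(x-\theta)$, using the Lipschitz bound on $\log q$. For large $\rho$ the result is
$$\mathcal D\lambda_0(\theta)\le-c_0\,q(|\theta|)+\int_{r>2\rho}F_x(\theta-x)\,dx, \tag{12.4}$$
where $c_0$ is a constant of the same kind as $c$, and
$$F_x(z)=\varphi(z)\operatorname{tr}\big[(B(x+z)-PB(x))\,S\lambda_0(x)\big].$$

*Removal of the low frequencies.* We have $\int F_x(z)\,dz=0$. By (12.1),
$$|\partial^\alpha F_x(z)|\le Ka\,e^{-|z|^2/4}\quad(|\alpha|\le j),\qquad a=a(r)=\eta\psi(b+\eta).$$
Apply Lemma 2 to $F_x/(Ka)$ with $N^2=(\sigma/4)\log r$, and rescale. This gives fields $U_x$, measurable in $x$ by (11.1), such that
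$$|U_x|+\|\nabla U_x\|\le Ka\,r^{\sigma/2}e^{-|z|^2/20},\qquad|F_x-P\operatorname{div}U_x|\le Ka\,\ell^{-j}e^{-|z|^2/20}.$$

Define
$$\lambda^x(y)=(PB(x))^{-1}U_x(y-x),\qquad\lambda_1=-\int_{r>2\rho}\lambda^x\,dx .$$
Since $ar^{\sigma/2}\le C\psi$, we have $|\lambda_1|+\|\nabla\lambda_1\|\le C\psi$.

By (12.1) and (12.2), the difference between $\operatorname{tr}[B(\theta)S\lambda^x(y)]$ and $\operatorname{div}U_x(y-x)$ is at most
$$K\eta\,a\,r^{\sigma/2}\big[(1+|\theta-x|)^2+(1+|y-x|)^2\big]e^{-|y-x|^2/20}$$
in absolute value. For large $\rho$ we have $\eta r^{\sigma/2}\le\ell^{-j}$. Taking expectations gives
$$|\mathcal D\lambda^x(\theta)-F_x(\theta-x)|\le Ka\,\ell^{-j}e^{-c|\theta-x|^2}.$$
Finally, $b\ge K_1\eta^2\ell^{-j}$, so for large $\rho$
$$a\ell^{-j}\le(\eta+K_1^{-1})\,q\le2q/K_1 .$$

With $\lambda=\lambda_0+\lambda_1$, inequality (12.4) now yields
$$\mathcal D\lambda(\theta)\le(-c_0+K/K_1)\,q(|\theta|).$$
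Choose $K_1\ge2K/c_0$. By (12.3), $E_\theta|\lambda|^2\le Cq(|\theta|)$. Hence (1.2) gives
$$\mathcal R(\theta,\delta_g+\varepsilon\lambda)-\mathcal R(\theta,\delta_g)\le(-c_0\varepsilon+C\varepsilon^2)\,q(|\theta|).$$
For small $\varepsilon>0$ this is negative at every $\theta$. $\square$

### 13. PROOF OF THEOREM 3.

In this section $r=\langle x\rangle$, and $\eta,\beta,n$ are evaluated at $r$. Put
$$\kappa=\eta^2+\frac1r,\qquad\tau=\frac\kappa\eta=\eta+\frac1{r\eta},\qquad s_0=\frac{k+L+1}2 .$$
By (4.1) and (5.2),
$$\kappa\le C\eta\le C\tau\le C'r^{-\sigma},\qquad e^{-n^2/4}\le Cr^{-s_0},\qquad\int g\,r^{-2s_0}\,dx<\infty. \tag{13.1}$$
Fix an integer $N\ge\max(4s_0,s_0/\sigma)$, and write
$$\Phi(x)=n\,x_1,\qquad B_0=I+\eta(\sin x_1+\sin x_2)E_{12}.$$

Let $0\le\chi\le1$ now be a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Take $R$ so large that $B=B_*$ on $\{r\ge R\}$, and put
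$$H=\exp\Big(-c_k\int_1^r\chi(s/R)\,\eta(s)\beta(s)\,ds\Big),\qquad f=gH .$$
Since $\eta\beta\le\kappa$,
$$|\nabla H|\le c_k\eta\beta H,\qquad|\partial^\alpha H|\le C_\alpha\,\eta\beta H\,\kappa^{|\alpha|-1}\quad(\alpha\ne0). \tag{13.2}$$
Here and below, constants are independent of $R$ unless otherwise stated. We shall construct a prior $p$ such that
$$p=g\ \text{ on }\{r<R\},\qquad f/2\le p\le2f,\qquad|\mathcal L(pB)|\le Cf\,r^{-s_0}. \tag{13.3}$$

*A class of functions.* A *weight* $\mu$ is a product of real powers of $r,\eta,\beta,\kappa,g,H$. Its logarithm is Lipschitz, uniformly in $R$. Let $\mathcal A(\mu)$ consist of the finite sums
$$\sum_{m\in\mathbb Z^k}a_m(x)e^{im\cdot x},\qquad|\partial^\alpha a_m|\le C_\alpha\,\mu\,\kappa^{|\alpha|}\ \text{ for all }\alpha .$$
The coefficients may be complex scalars, vectors or matrices. They may depend on $R$, but the set of frequencies may not. Each sum is regarded as given with its list of coefficients, and the operators below act on these lists.

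Differentiation preserves $\mathcal A(\mu)$, and $\mathcal A(\mu)\mathcal A(\mu')\subset\mathcal A(\mu\mu')$. Each of $g^{\pm1},\eta^{\pm1},\beta^{\pm1},H$ belongs to the class having that function as its weight.

Define a local version of $P$ by
$$\tilde P(ae^{im\cdot x})=e^{im\cdot x}\sum_{|\alpha|<N}\frac{\partial^\alpha a(x)}{\alpha!}\int z^\alpha e^{im\cdot z}\varphi(z)\,dz .$$
It preserves $\mathcal A(\mu)$. For $Z\in\mathcal A(\mu)$ and each term $ae^{im\cdot x}$ of $Z$, Taylor's formula and the definition give
$$PZ-\tilde PZ=O(\mu r^{-s_0}),\qquad\tilde P(ae^{im\cdot x})-e^{-|m|^2/2}ae^{im\cdot x}\in\mathcal A(\mu\kappa). \tag{13.4}$$

**Lemma 3.** *If $Z\in\mathcal A(\mu)$ and $l$ is a nonzero integer, then $P(Ze^{il\Phi})$ and its first derivatives are $O(\mu r^{-s_0})$.*

PROOF. It suffices to treat $Z=ae^{im\cdot x}$. Put $\Psi(x)=l\Phi(x)+m\cdot x$. For fixed $x$ write
$$\Psi(x+z)=\Psi(x)+\xi\cdot z+Q(z),\qquad\xi=\nabla\Psi(x).$$
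Since $n$ is increasing, $\partial_1\Phi\ge n$. Therefore $|\xi|\ge n-|m|$.

For $|\alpha|\ge2$ we have $|\partial^\alpha\Phi|\le Cnr^{1-|\alpha|}\le Cr^{-|\alpha|/4}$. It follows that $|\partial^\alpha Q(z)|\le Cr^{-|\alpha|/4}e^{C|z|}$ for $1\le|\alpha|\le N$. Hence
$$\big|\partial_z^\alpha\big(a(x+z)e^{iQ(z)}\big)\big|\le C\mu\,(\kappa+r^{-1/4})^{|\alpha|}e^{C|z|},\qquad|\alpha|\le N,$$
with $\mu,\kappa,r$ evaluated at $x$. By Taylor's formula, $a(x+z)e^{iQ(z)}$ is a polynomial in $z$ of degree less than $N$ with coefficients $O(\mu)$, plus a remainder $O(\mu r^{-s_0}e^{C|z|})$.

For $|\alpha|\le N$,
$$\Big|\int z^\alpha e^{i\xi\cdot z}\varphi(z)\,dz\Big|\le Ce^{-|\xi|^2/3}\le C'e^{-n^2/4}.$$
By (13.1), this proves the bound on $P(Ze^{il\Phi})$. A first derivative only inserts a factor $z_i$ in the integral. $\square$

The matrices $(B-B_*)g$ and $(B-B_*)f$ are bounded and have fixed compact support. Their images under $P$, and the first derivatives of these images, decay at a Gaussian rate. They are therefore $O(\mu r^{-s_0})$ for every weight $\mu$, and we absorb them in the remainders below.

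*Expansion of $\gamma$.* Lemma 3 and (13.4) give
$$M/g=I+U+O(r^{-s_0}),\qquad(\operatorname{div}M)/g=V+O(r^{-s_0}),$$
where $U=g^{-1}\tilde P(gB_0)-I$ and $V=g^{-1}\tilde P\operatorname{div}(gB_0)$. Both $U$ and $V$ lie in $\mathcal A(\eta)$, and
$$V-e^{-1/2}\eta\,(e_1\cos x_2+e_2\cos x_1)\in\mathcal A(\kappa).$$

Since $\gamma$ is bounded, $(I+U)\gamma=V+O(r^{-s_0})$. Multiply this by $\sum_{l=0}^{N-1}(-U)^l$, and put $\tilde\gamma=\sum_{l=0}^{N-1}(-U)^lV$. As $U^N=O(r^{-s_0})$ and $\eta^2\le\kappa$, we obtain
$$\gamma=\tilde\gamma+O(r^{-s_0}),\qquad\tilde\gamma-e^{-1/2}\eta\,(e_1\cos x_2+e_2\cos x_1)\in\mathcal A(\kappa). \tag{13.5}$$

Define $\tilde{\mathcal L}Z=\tilde P\operatorname{div}Z-(\tilde PZ)\tilde\gamma$. Then
$$\mathcal LZ-\tilde{\mathcal L}Z=O(\mu r^{-s_0})\qquad\text{for }Z\in\mathcal A(\mu). \tag{13.6}$$

The main step is to invert $\tilde{\mathcal L}$ approximately, without enlarging supports. For a vector $a$ put
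$$Y(a)=-\frac{2e}{\eta}\Big[a_1\cos x_2\,E_{11}+\cos x_1\sum_{l=2}^ka_lE_{2l}\Big].$$

**Lemma 4.** *There is a linear map $T$ taking vector fields $v\in\mathcal A(\mu)$ to symmetric matrix fields $Tv\in\mathcal A(\mu/\eta)$, such that*
$$v-\tilde{\mathcal L}Tv\in\mathcal A(\mu\tau).$$
*The coefficients of $Tv$ vanish wherever all those of $v$ do. If $a$ is the coefficient of $v$ at frequency zero, then $Tv-Y(a)\in\mathcal A(\mu)$.*

PROOF. For $v=ae^{im\cdot x}$ with $m\ne0$, put
$$Tv=-ie^{|m|^2/2}\Big[\frac{am'+ma'}{|m|^2}-\frac{(m'a)\,mm'}{|m|^4}\Big]e^{im\cdot x}.$$
The matrix in brackets is symmetric and maps $m$ to $a$. Hence $\tilde P\operatorname{div}Tv-v\in\mathcal A(\mu\kappa)$ by (13.4). Also $(\tilde PTv)\tilde\gamma\in\mathcal A(\mu\eta)$. Both classes are contained in $\mathcal A(\mu\tau)$.

Now let $v=a$ have frequency zero. Because $E_{11}e_2=0$ and $E_{2l}e_1=0$ for $l\ge2$, differentiating the cosines contributes nothing to $\operatorname{div}Y(a)$. Thus both $\operatorname{div}Y(a)$ and $\tilde PY(a)-e^{-1/2}Y(a)$ lie in $\mathcal A(\mu\kappa/\eta)=\mathcal A(\mu\tau)$. By (13.5), modulo $\mathcal A(\mu\tau)$,
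$$\tilde{\mathcal L}Y(a)\equiv-e^{-1}\eta\,Y(a)(e_1\cos x_2+e_2\cos x_1)=2\cos^2x_2\;a_1e_1+2\cos^2x_1\sum_{l\ge2}a_le_l .$$
The right side equals $a+v^*$, where
$$v^*=\cos2x_2\;a_1e_1+\cos2x_1\sum_{l\ge2}a_le_l$$
lies in $\mathcal A(\mu)$ and has only nonzero frequencies. Put $Ta=Y(a)-Tv^*$. $\square$

*A matrix valued prior.* Since $\mathcal L(gB)=0$, Lemma 3 and (13.6) show that $\tilde{\mathcal L}(gB_0)=O(gr^{-s_0})$. Let
$$v_0=\tilde{\mathcal L}(HgB_0)-H\tilde{\mathcal L}(gB_0).$$
By Leibniz's rule every term of $v_0$ contains a derivative of $H$, so its coefficients vanish on $\{r<R\}$. One term is $g\nabla H$. Every other term has either a further derivative on a coefficient, or a factor in $\mathcal A(\eta)$ coming from $B_0-I$ or $\tilde\gamma$. Hence (13.2) gives
$$g\nabla H\in\mathcal A(f\eta\beta),\qquad v_0-g\nabla H\in\mathcal A(f\eta\beta\tau).$$

Define
$$v_{l+1}=v_l-\tilde{\mathcal L}Tv_l,\qquad Z=-T(v_0+\dots+v_{N-1}).$$
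By Lemma 4, $v_l\in\mathcal A(f\eta\beta\tau^l)$. Moreover $Z\in\mathcal A(f\beta)$, it vanishes on $\{r<R\}$, and $v_0+\tilde{\mathcal L}Z=v_N$. Consequently
$$\mathcal L(fB_0+Z)=O(fr^{-s_0}),\qquad Z+Y(g\nabla H)\in\mathcal A(f\beta\tau). \tag{13.7}$$
The operator $\mathcal L$ has a real kernel, so we may replace $Z$ by its real part.

Write $Z=\sum_\nu Z_\nu E_\nu$. By (13.2), (13.7) and the definition of $Y$,
$$\sum_\nu|Z_\nu|\le\big(2e\sqrt k\,c_k+C\tau\big)f\beta=\Big(\frac e{12}+C\tau\Big)f\beta .$$
Now $e/12<1/4$, the matrix $Z$ vanishes on $\{r<R\}$, and $\tau\to0$ at infinity. So for large $R$ we have $\sum_\nu|Z_\nu|\le f\beta/4$ everywhere.

*A scalar prior.* Put
$$p=f+\frac2\beta\sum_\nu Z_\nu\cos\nu\Phi .$$
The first two conditions of (13.3) hold.

Wherever $p\ne f$ we have $B=B_*$, so $pB=pB_*+f(B-B_*)$. Expand $pB_*$ by means of
$$2\cos\nu\Phi\,\cos\nu'\Phi=\cos(\nu-\nu')\Phi+\cos(\nu+\nu')\Phi .$$
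The terms free of $\Phi$ add up to $fB_0+Z$. The others are finitely many terms $We^{il\Phi}$ with $l\ne0$ and $W\in\mathcal A(f)$. Lemma 3 and (13.7) now give the third condition of (13.3).

*Conclusion.* Restore the subscript $R$. For $|x|\ge1$,
$$f_R(x)\le C_R\,G(|x|)\exp\Big(-c_k\int_1^{|x|}\eta\beta\Big),$$
where $C_R$ may depend on $R$. Since $J(g,c_k\eta\beta)=\infty$, Lemma 1 applies to $f_R$ and $p_R$. Its constant does not involve $C_R$ and is independent of $R$.

Suppose that the risk of $\delta_g+\lambda$ nowhere exceeds that of $\delta_g$. Then
$$\int_{r<R}|\lambda|^2g\le C\int\frac{|\mathcal L(p_RB)|^2}{f_R}. \tag{13.8}$$
As $R\to\infty$, both $f_R$ and $p_R$ tend pointwise to $g$, and $p_R\le2g$. Hence $\mathcal L(p_RB)\to\mathcal L(gB)=0$ pointwise. By (13.3) the integrand on the right of (13.8) is at most $Cg\,r^{-2s_0}$, which is integrable by (13.1). The right side therefore tends to zero, and $\lambda=0$ almost everywhere. Thus $\delta_g$ is admissible. $\square$

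### 14. PROOF OF THEOREM 1.

Suppose (b) holds. For every constant $C>0$, the integral $J(g,C\eta^2\ell^{-j})$ is then finite exactly when $J(g,0)$ is finite. So (a) follows from Theorem 2, applied with a suitable multiple of $\eta$.

Suppose (b) fails. Choose $r_i\ge1$ with $\int_1^{r_i}\eta^2\ell^{-j}\ge i^2$, and put
$$y(r)=\sum_{i\ge1}\frac{2^{-i}\,r_i}{(r_i+r)^2},\qquad g(\theta)=\frac{1}{\langle\theta\rangle^{k-1}\,y(\langle\theta\rangle)} .$$
Termwise differentiation gives $|y^{(l)}(r)|\le(l+1)!\,y(r)\,r^{-l}$. Hence $g$ is regular, and $1/(r^{k-1}G(r))$ is comparable to $y(r)$ on $[1,\infty)$.

Since $\int_1^\infty y\le1$, this prior violates (1.3). On the other hand $\int_{r_i}^\infty y\ge2^{-i-1}$. So for every $a>0$,
$$J(g,a\eta^2\ell^{-j})\ge c\,\sup_i\,2^{-i-1}e^{ai^2}=\infty .$$

Now form $B_*$ from the gauges $\varepsilon_1\eta$ and $\varepsilon_1\eta\ell^{-j}$, with $n=\sqrt{2(k+L+1)}\;\ell$. By (5.3), for small $\varepsilon_1>0$ this matrix is elliptic and satisfies $\|\partial^\alpha(B_*-I)\|\le\varepsilon\eta$ for $|\alpha|\le j$. In particular $\omega_j=O(\eta)$. Theorem 3 shows that $\delta_g$ is admissible under $B_*$. This disproves (a) and proves the last assertion of the theorem. $\square$
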